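\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\var}{var}

\title{\bf A Short Proof of Asymptotic Normality for Multiply Robust\\ Mediation Analysis with Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation analysis separates the effect of a treatment into a part that passes through a mediator and a part that does not. For continuous treatments, Xu, Sani, Shpitser and Ghassami proposed a cross-fitted, kernel-smoothed, multiply robust estimator of these effects and showed that it is asymptotically linear and asymptotically normal. Their argument expands the estimation error into nineteen terms and then verifies Lyapunov's condition. In this work, we give a short, self-contained proof of their theorem. The kernel is integrated out once, before any nuisance error is expanded, and what remains is a two-term identity familiar from discrete treatments. The proof uses no third moments of the outcome, so one of the assumptions of the theorem can be dropped. Multiple robustness and consistency of the variance estimator follow in a few lines each.
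\end{abstract}

\section{Introduction}

Knowing that a treatment affects an outcome usually raises the question of how it does so. The natural direct and indirect effects of \citet{RG} and \citet{Pearl} make this question precise. When the treatment is binary, \citet{TS} estimate these effects through the efficient influence function. Their estimator involves three nuisance functions and stays consistent if any one of them is misspecified.

A dose or a duration takes any given value with probability zero, so a continuous treatment calls for smoothing. For the dose-response curve, \citet{Kennedy} smooth a doubly robust pseudo-outcome, and \citet{CL} put a kernel inside a cross-fitted doubly robust score. For mediation, \citet{Huber} use kernel-weighted inverse propensity scores. \citet{Xu} smooth the estimator of \citet{TS}. Their main result, Theorem~1, gives an asymptotically linear representation and a Gaussian limit under conditions on products of nuisance errors. Its proof, which follows the outline of \citet{CL}, splits the error into nineteen terms, bounds six of them explicitly, and treats the others by analogy. A six-part variance calculation and a Lyapunov argument come next.

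We know of no other proof of that theorem. The closest result is due to \citet{Zenati}, who study an estimator with different nuisance functions and also assume third moments. The general Gaussian approximations of \citet{CNS} and \citet{MS} cover kernel-localized parameters. They rest on Neyman orthogonality, which the present moment function has only in the limit of zero bandwidth. None of these results is used below.

In this paper, we prove the theorem from two short lemmas and the Lindeberg--Feller central limit theorem. The treatment enters the moment function only through two kernel weights. We integrate these weights out against \emph{arbitrary} functions of the other variables, with uniform error bounds. The estimated coefficients of the weights can then be kept whole, and the remainder is the same as for a discrete treatment. The same calculation gives the bias and the variance, and Lindeberg's condition follows from dominated convergence.

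Our contribution is this arrangement and the removal of the higher moment assumptions; the ingredients are known. The kernel estimates go back to \citet{Parzen}. Conditioning on all variables but the treatment is a device that \citet{Xu} use for their term (TR2), and we apply it to the whole moment function. The remainder identity in Lemma~\ref{lem:nuis} is the algebra behind the robustness result of \citet{TS}. Identities of this kind are given by \citet{RRB} and \citet{Luedtke} for the g-formula and by \citet{Diaz} for mediation. The conditional second-moment argument for cross-fitting follows \citet{DML}.

Sections~\ref{sec:med} and~\ref{sec:cont} recall the parameter and the estimator. Section~\ref{sec:asy} states the assumptions and results, and Section~\ref{sec:disc} compares the two proofs. The Supplementary Material contains the complete argument.

\section{Mediation Analysis}
\label{sec:med}

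We observe $n$ independent copies of $O=(A,X,M,Y)$, consisting of a treatment $A\in\mathcal A\subseteq\mathbb R^d$, covariates $X$, a mediator $M$, and a real outcome $Y$. All conditional densities and moments are computed from one joint density $f$, and treatment densities are zero outside $\mathcal A$. Integrals over discrete variables are sums. Write $M^{(a)}$ and $Y^{(a,m)}$ for the potential mediator and outcome, and put
\[
\psi_0(a,a')=\E\big[Y^{(a,M^{(a')})}\big].
\]
The natural direct effect is $\psi_0(a,a')-\psi_0(a',a')$, and the natural indirect effect is $\psi_0(a,a)-\psi_0(a,a')$.

\subsection{Identifying Natural Direct and Indirect Effects}

\begin{assumption}[Identification]\label{as:id}
The following hold for all $s,t\in\mathcal A$ and all $m,x$.
\begin{enumerate}
\item $M=M^{(t)}$ when $A=t$, and $Y=Y^{(t,m)}$ when $(A,M)=(t,m)$.
\item Given $X$, we have $Y^{(t,m)}\perp(A,M)$, $M^{(t)}\perp A$, and $Y^{(t,m)}\perp M^{(s)}$.
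\item $f(t\mid x)>0$ and $f(m\mid t,x)>0$.
\end{enumerate}
\end{assumption}

The nuisance functions are
\[
\lambda(t,x)=1/f(t\mid x),\qquad \alpha(t,m,x)=f(m\mid t,x),\qquad \gamma(x,m,t)=\E[Y\mid A=t,M=m,X=x].
\]
Under Assumption~\ref{as:id}, the mediation formula \citep{Pearl,Imai} states that
\begin{equation}\label{eq:formula}
\psi_0(a,a')=\E[\eta(a,a',X)],\qquad \eta(a,a',x)=\int\gamma(x,m,a)\,\alpha(a',m,x)\,dm .
\end{equation}
Assumption~\ref{as:id} plays no further role.

\section{Continuous-Treatment Mediation Analysis}
\label{sec:cont}

Fix interior points $a,a'$ of $\mathcal A$, possibly equal. From now on, a symbol without arguments has the following meaning:
\begin{gather*}
\lambda=\lambda(a,X),\qquad \lambda'=\lambda(a',X),\qquad \alpha=\alpha(a,M,X),\qquad \alpha'=\alpha(a',M,X),\\
\gamma=\gamma(X,M,a),\qquad \eta=\eta(a,a',X),\qquad \psi_0=\psi_0(a,a').
\end{gather*}
Primes never denote derivatives. Define a weight and two weighted residuals by
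\[
w=\lambda\alpha'/\alpha,\qquad U=w\,(Y-\gamma),\qquad U'=\lambda'(\gamma-\eta).
\]
For a kernel $k$ and a bandwidth $h=h_n$, let $K(u)=\prod_{j=1}^d k(u_j)$, $K_h(v)=h^{-d}K(v/h)$, and $N=nh^d$. The moment function of \citet{Xu} is
\begin{equation}\label{eq:moment}
m(O;\alpha,\lambda,\gamma,\psi)=K_h(A-a)\,U+K_h(A-a')\,U'+\eta-\psi .
\end{equation}

\begin{assumption}[Kernel and Bandwidth]\label{as:kernel}
The functions $(1+|u|^3)k(u)$ and $k(u)^2$ are integrable, $\int k(u)\,du=1$, and $\int uk(u)\,du=0$. As $n\to\infty$, we have $h\to0$, $N\to\infty$, and $Nh^4=O(1)$.
\end{assumption}

\noindent\textbf{Estimation Procedure.}
Split the indices into a fixed number $L$ of folds $I_\ell$, with sizes $n_\ell$ such that $n_\ell/n\to1/L$. Let $\PP_\ell$ denote the average over $I_\ell$, and $\PP_n$ the average over the whole sample. For each $\ell$, fit $\hat\alpha,\hat\lambda,\hat\gamma$ on the data outside $I_\ell$; we suppress their fold index. Substituting them in the definitions of $\eta,w,U,U'$ gives $\hat\eta,\hat w,\hat U,\hat U'$. Let $\hat\psi_\ell$ solve $\PP_\ell\, m(O;\hat\alpha,\hat\lambda,\hat\gamma,\hat\psi_\ell)=0$. The estimator and its variance estimator are
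\[
\hat\psi^{MR}=\frac1L\sum_{\ell=1}^L\hat\psi_\ell,\qquad
\widehat V=\frac{h^d}{L}\sum_{\ell=1}^L\PP_\ell\, m^2(O;\hat\alpha,\hat\lambda,\hat\gamma,\hat\psi_\ell).
\]

\section{Asymptotic Analysis}
\label{sec:asy}

\begin{assumption}[Regularity]\label{as:reg}
All of the following bounds are uniform in the arguments and in $n$.
\begin{enumerate}
\item The functions $f(t\mid X,M,Y)$, $f(t\mid X,M)$ and $\gamma(X,M,t)$ are bounded. On the interior of $\mathcal A$ they have bounded continuous partial derivatives in $t$ up to order three.
\item The three nuisance functions and their estimators are bounded. The functions $\alpha,\lambda,\hat\alpha,\hat\lambda$ also have a positive lower bound.
\item $\var(Y\mid A,M,X)$ is bounded.
\end{enumerate}
\end{assumption}

Write $\|\cdot\|$ for the $L^2$ norm under the law of $O$, with the training data held fixed. Let $r_\lambda(t)=\|\hat\lambda(t,X)-\lambda(t,X)\|$, and define $r_\alpha(t)$ and $r_\gamma(t)$ in the same way.

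\begin{assumption}[Nuisance Consistency]\label{as:cons}
For each fold and all $t\in\mathcal A$: (1) $r_\lambda(t)=o_p(1)$; (2) $r_\alpha(t)=o_p(1)$; (3) $r_\gamma(t)=o_p(1)$.
\end{assumption}

\begin{assumption}[Product Rates]\label{as:rate}
For each fold and all $s,t\in\mathcal A$, the products $r_\alpha(s)r_\gamma(t)$, $r_\lambda(s)r_\gamma(t)$ and $r_\lambda(s)r_\alpha(t)$ are $o_p(N^{-1/2})$.
\end{assumption}

Below, $\nabla$ and $\Delta$ are the gradient and the Laplacian in the treatment argument, and $\mu_2=\int u^2k(u)\,du$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:id}--\ref{as:rate} hold. Then
\begin{equation}\label{eq:linear}
\sqrt{nh^d}\,(\hat\psi^{MR}-\psi_0)=\sqrt{\frac{h^d}{n}}\sum_{i=1}^n m(O_i;\alpha,\lambda,\gamma,\psi_0)+o_p(1),
\end{equation}
and $\sqrt{nh^d}\,(\hat\psi^{MR}-\psi_0-h^2B)$ converges in distribution to $\mathcal N(0,V)$, where
\begin{align*}
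B&=\mu_2\,\E\Big[w\Big\{\nabla\gamma(X,M,a)\cdot\nabla f(a\mid X,M)+\tfrac12 f(a\mid X,M)\,\Delta\gamma(X,M,a)\Big\}\\
&\qquad\qquad+\tfrac12\lambda'(\gamma-\eta)\,\Delta f(a'\mid X,M)\Big],\\
V&=\Big[\int k(u)^2du\Big]^d\,\E\Big[w^2f(a\mid X,M)\var(Y\mid X,M,A=a)+\lambda'\var(\gamma\mid X,A=a')\Big].
\end{align*}
\end{theorem}

\noindent\textbf{Remark on the assumptions.}
Each of Assumptions~\ref{as:id}--\ref{as:rate} is implied by the assumption with the same number in \citet{Xu}. In particular, their finite sixth moment of $k$ gives our third absolute moment, and their product rates are also imposed for all pairs of treatment values, including equal ones. They obtain the Gaussian limit under a further Assumption~6, on third moments of $Y$ and integrals of products of shifted kernels. Theorem~\ref{thm:main} does without it.\hfill$\diamond$

\medskip
\noindent\textbf{Remark on the statement.}
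Theorem~\ref{thm:main} departs from the printed statement of \citet{Xu} in three details, none of which loses anything.
\begin{enumerate}
\item Their $B$ carries an added $O(h)$. Any such term may be added here too, since $\sqrt N h^3\to0$.
\item Their main text has $\lambda$ and $\lambda'$ in the denominators of $B$. This is a misprint: the formula derived in their supplement is the one above.
\item They write $a,a'\in\mathcal A$, but their proof expands the treatment densities on full neighborhoods of these points. We make the interior condition explicit, as \citet{CL} do.
\end{enumerate}
One example shows that the last two readings are forced. Let $X$ be constant, $M$ a fair coin, $A$ uniform on $[-1,1]$, and $\varepsilon$ logistic, all independent, and put $Y=A^2+\varepsilon$. Use the true nuisance functions, the Gaussian kernel, and $h=n^{-1/5}$. At $a=a'=0$ the moment function is $2K_h(A)Y$, with mean $h^2\{1+o(1)\}$. Thus $B=1$, whereas the misprinted formula gives $1/4$. At the boundary point $a=a'=1$ half of the kernel lies outside $\mathcal A$, so $N\var(\hat\psi^{MR})\to V/2$, which rules out the limit $\mathcal N(0,V)$.\hfill$\diamond$

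\medskip
The proof also yields the two propositions of \citet{Xu}, without their Assumptions~6 and~7.

\begin{proposition}\label{prop:mr}
If Assumptions~\ref{as:id}--\ref{as:reg} and any two parts of Assumption~\ref{as:cons} hold, then $\hat\psi^{MR}\to\psi_0$ in probability.
\end{proposition}

\begin{proposition}\label{prop:var}
If Assumptions~\ref{as:id}--\ref{as:rate} hold, then $\widehat V\to V$ in probability.
\end{proposition}

\section{Discussion}
\label{sec:disc}

The saving comes from the order of operations. If the nuisance errors are multiplied out first, each resulting term contains a kernel and needs its own estimate, and cancellations between terms have to be found afterwards. If the kernel is removed first, it is estimated once, and the cancellation is the identity $Y-\hat\eta=(Y-\hat\gamma)+(\hat\gamma-\hat\eta)$. The table compares the two arguments.

\begin{center}
\small
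\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\textwidth}p{0.36\textwidth}p{0.36\textwidth}}
 & \citet{Xu} & This paper\\
\midrule
Linearization & Nineteen terms in three families & One second-moment bound and one two-term identity\\
Kernel expansions & Repeated across remainder, bias and variance terms & One, in Lemma~\ref{lem:kernel}\\
Variance & Six separate calculations & Read off from Lemma~\ref{lem:kernel}\\
Normality & Lyapunov's condition, with added third-moment assumptions & Lindeberg's condition, by dominated convergence\\
\end{tabular}
\end{center}

Our argument relies on the bounds for $f(t\mid X,M,Y)$, which are among the original assumptions. Like the original, it is pointwise in $(a,a')$ and does not provide simultaneous confidence bands.

\clearpage
\begin{center}
{\LARGE\bfseries Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

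\section{Proofs}

We first prove two lemmas. The first concerns only the kernel, and the second only the nuisance estimators. Throughout, $h\le1$, and neither $C$ nor the constants in $O(\cdot)$ depend on $n$, on the training data, or on the function $g$ below. Expectations of expressions with hats are conditional on the training data.

Let $W=(X,M,Y)$. For an integrable $g=g(W)$, put
\[
F_g(t)=\E[\,g\,f(t\mid W)\,],\qquad t\in\mathbb R^d .
\]
By Fubini's theorem, $\E[H(A)g]=\int H(t)F_g(t)\,dt$ for every Lebesgue integrable $H$. Assumption~\ref{as:reg} gives $\E[Y^2\mid X,M]\le C$, so $U$ and $U'$ are square-integrable functions of $W$.

\begin{lemma}\label{lem:kernel}
Let $s,t\in\{a,a'\}$, and let Assumptions~\ref{as:kernel} and~\ref{as:reg} hold.
\begin{enumerate}
\item[(i)] $\E[K_h(A-t)g]=F_g(t)+\frac12\mu_2h^2\Delta F_g(t)+O(h^3\E|g|)=F_g(t)+O(h^2\E|g|)$.
\item[(ii)] The quantity $J=h^d\,\E[K_h(A-t)K_h(A-s)g]$ satisfies $|J|\le C\E|g|$. For fixed $g$, it tends to $F_g(t)\int K^2$ if $s=t$, and to $0$ if $F_g(t)=0$.
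\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:reg}.1, $|F_g|\le C\E|g|$ on $\mathbb R^d$. Differentiation under the expectation gives the same bound for the derivatives of $F_g$ up to order three, on a fixed ball around $t$. Hence $F_g(t+v)$ differs from its quadratic Taylor polynomial at $t$ by at most $C|v|^3\E|g|$. Inside the ball this is Taylor's theorem, and outside it follows from the bounds on $F_g$ and on the coefficients. Put $v=hu$ and integrate against $K(u)$. The linear and mixed quadratic terms vanish because $\int uk(u)\,du=0$, which proves (i).

For (ii), the same substitution gives
\[
J=\int K(u)\,K\Big(u+\frac{t-s}{h}\Big)F_g(t+hu)\,du .
\]
By the Cauchy--Schwarz inequality, $|J|\le C\E|g|$, and replacing $F_g(t+hu)$ by $F_g(t)$ changes $J$ by at most
\[
\Big(\int K^2\Big)^{1/2}\Big(\int K(u)^2\{F_g(t+hu)-F_g(t)\}^2du\Big)^{1/2}.
\]
This tends to zero by dominated convergence, and both limits follow.
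\end{proof}

To evaluate $F_g$ at $a$ and $a'$, let $Q$ be the law of $W$ with density $f(x)f(m\mid a',x)f(y\mid a,m,x)$. Under $Q$ the law of $X$ is unchanged, and the definitions and \eqref{eq:formula} give
\begin{equation}\label{eq:tower}
\gamma=\E_Q[Y\mid X,M],\qquad \eta=\E_Q[\gamma\mid X],\qquad \psi_0=\E_Q[Y],\qquad \hat\eta=\E_Q[\hat\gamma\hat\alpha'/\alpha'\mid X].
\end{equation}
Bayes' rule reads
\begin{equation}\label{eq:bayes}
f(t\mid x,m,y)\,f(x,m,y)=f(x)\,f(t\mid x)\,f(m\mid t,x)\,f(y\mid t,m,x).
\end{equation}
Taking $t=a$ and $t=a'$, we get
\begin{equation}\label{eq:Q}
F_g(a)=\E_Q[g/w]\quad\text{for } g=g(W),\qquad F_g(a')=\E_Q[g/\lambda']\quad\text{for } g=g(X,M).
\end{equation}
In particular, by \eqref{eq:tower} and the boundedness of $w$,
\begin{equation}\label{eq:zero}
F_U(a)=F_{U'}(a')=F_{UU'}(a)=0,\qquad \E_Q[g^2]=F_{wg^2}(a)\le C\|g\|^2 .
\end{equation}
The first- and second-order nuisance errors are
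\begin{align*}
\delta_1&=r_\lambda(a)+r_\lambda(a')+r_\alpha(a)+r_\alpha(a')+r_\gamma(a),\\
\delta_2&=\{r_\lambda(a)+r_\alpha(a)+r_\alpha(a')\}\,r_\gamma(a)+r_\lambda(a')\,r_\alpha(a').
\end{align*}

\begin{lemma}\label{lem:nuis}
Let Assumptions~\ref{as:id} and~\ref{as:reg} hold. Then
\begin{enumerate}
\item[(i)] $\|\hat U-U\|+\|\hat U'-U'\|+\|\hat\eta-\eta\|\le C\delta_1$;
\item[(ii)] $|F_{\hat U}(a)+F_{\hat U'}(a')+\E\hat\eta-\psi_0|\le C\delta_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Products and quotients are Lipschitz on the ranges allowed by Assumption~\ref{as:reg}.2. Thus
\begin{equation}\label{eq:w}
\|\hat w-w\|\le C\{r_\lambda(a)+r_\alpha(a)+r_\alpha(a')\}.
\end{equation}
By \eqref{eq:tower}, $\hat\eta-\eta=\E_Q[\hat\gamma\hat\alpha'/\alpha'-\gamma\mid X]$, so Jensen's inequality and \eqref{eq:zero} give $\|\hat\eta-\eta\|\le C\delta_1$. The bound for $\hat U'-U'$ follows because all its factors are bounded. For $\hat U-U=(\hat w-w)(Y-\gamma)-\hat w(\hat\gamma-\gamma)$, use also $\E[Y^2\mid X,M]\le C$. This proves (i).

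By \eqref{eq:Q} and \eqref{eq:tower}, the expression in (ii) equals
\begin{align*}
&\E_Q\Big[\frac{\hat w}{w}(Y-\hat\gamma)+\frac{\hat\lambda'}{\lambda'}(\hat\gamma-\hat\eta)-(Y-\hat\eta)\Big]\\
&\quad=\E_Q\Big[\Big(\frac{\hat w}{w}-1\Big)(Y-\hat\gamma)\Big]+\E_Q\Big[\Big(\frac{\hat\lambda'}{\lambda'}-1\Big)(\hat\gamma-\hat\eta)\Big]\\
&\quad=\E_Q\Big[\Big(\frac{\hat w}{w}-1\Big)(\gamma-\hat\gamma)\Big]+\E_Q\Big[\Big(\frac{\hat\lambda'}{\lambda'}-1\Big)\Big(1-\frac{\hat\alpha'}{\alpha'}\Big)\hat\gamma\Big].
\end{align*}
The last step uses \eqref{eq:tower}, conditioning on $(X,M)$ in the first term and on $X$ in the second. The Cauchy--Schwarz inequality, \eqref{eq:zero} and \eqref{eq:w} now give (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $m_0=m(O;\alpha,\lambda,\gamma,\psi_0)$.

\medskip
\noindent\textbf{Asymptotic Linearity.}
For each fold, $\hat\psi_\ell-\psi_0=\PP_\ell m_0+\PP_\ell D$, where
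\[
D=K_h(A-a)(\hat U-U)+K_h(A-a')(\hat U'-U')+(\hat\eta-\eta).
\]
Lemmas~\ref{lem:kernel}(ii) and~\ref{lem:nuis}(i) give $h^d\E D^2\le C\delta_1^2$. Lemma~\ref{lem:kernel}(i), Lemma~\ref{lem:nuis} and \eqref{eq:zero} give $|\E D|\le C(\delta_2+h^2\delta_1)$. The fold is independent of its training data, and $Nh^4=O(1)$, so
\begin{equation}\label{eq:main}
N\,\E[(\PP_\ell D)^2]\le\frac{n}{n_\ell}\,h^d\E D^2+N(\E D)^2\le C(\delta_1^2+N\delta_2^2).
\end{equation}
The right side is $o_p(1)$ by Assumptions~\ref{as:cons} and~\ref{as:rate}. By Markov's inequality, the conditional probability that $\sqrt N|\PP_\ell D|>\epsilon$ is then $o_p(1)$ for each $\epsilon>0$. Being bounded, it tends to zero in mean. Thus $\PP_\ell D=o_p(N^{-1/2})$.

If the folds have equal size, averaging over $\ell$ proves \eqref{eq:linear}. In general, Lemma~\ref{lem:kernel}(ii) gives $h^d\E m_0^2\le C$, so $\PP_\ell m_0-\E m_0=O_p(N^{-1/2})$, and \eqref{eq:linear} follows from
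\[
\frac1L\sum_\ell\PP_\ell m_0-\PP_n m_0=\sum_\ell\Big(\frac1L-\frac{n_\ell}{n}\Big)(\PP_\ell m_0-\E m_0)=o_p(N^{-1/2}).
\]

\noindent\textbf{Calculation of $B$.}
Integrating out $y$ in \eqref{eq:bayes} gives
\[
F_U(t)=\E\big[w\{\gamma(X,M,t)-\gamma\}f(t\mid X,M)\big],\qquad F_{U'}(t)=\E\big[U'f(t\mid X,M)\big].
\]
The factor in braces vanishes at $t=a$, so the product rule shows that $\frac12\mu_2\{\Delta F_U(a)+\Delta F_{U'}(a')\}=B$. By Lemma~\ref{lem:kernel}(i) and \eqref{eq:zero},
\begin{equation}\label{eq:bias}
\E m_0=h^2B+O(h^3).
\end{equation}

\noindent\textbf{Calculation of $V$.}
Let $Z=h^{d/2}(m_0-\E m_0)=Z_1+Z_2+Z_3$, where
\[
Z_1=h^{d/2}K_h(A-a)U,\qquad Z_2=h^{d/2}K_h(A-a')U',\qquad Z_3=h^{d/2}(\eta-\psi_0-\E m_0).
\]
Here $|Z_3|\le Ch^{d/2}$. Since $F_{UU'}(a)=0$, Lemma~\ref{lem:kernel}(ii) gives $\E[Z_1Z_2]\to0$, whether or not $a=a'$, and therefore
\[
\E Z^2\to\{F_{U^2}(a)+F_{(U')^2}(a')\}\int K^2 .
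\]
This limit is $V$, because \eqref{eq:bayes} and \eqref{eq:Q} give
\begin{align*}
F_{U^2}(a)&=\E[w^2f(a\mid X,M)\var(Y\mid X,M,A=a)],\\
F_{(U')^2}(a')&=\E_Q[\lambda'(\gamma-\eta)^2]=\E[\lambda'\var(\gamma\mid X,A=a')].
\end{align*}

\noindent\textbf{Asymptotic Normality.}
We use the Lindeberg--Feller theorem \citep[Proposition~2.27]{vdV} in the following form. Let $Z$ be a centered variable, depending on $n$, such that $\E Z^2\to V\in[0,\infty)$ and
\begin{equation}\label{eq:lind}
\E\big[Z^2\,I(|Z|>\epsilon\sqrt n)\big]\to0\qquad\text{for every }\epsilon>0 .
\end{equation}
Then the sum of $n$ independent copies of $Z$, divided by $\sqrt n$, converges in distribution to $\mathcal N(0,V)$.

Since $Z^2I(|Z|>3c)\le9\sum_jZ_j^2I(|Z_j|>c)$, it suffices to check \eqref{eq:lind} for each $Z_j$. For the bounded variable $Z_3$ it is immediate. For $Z_1$, condition on $W$, substitute $A=a+hu$, and use $f(t\mid W)\le C$:
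\[
\E\big[Z_1^2\,I(|Z_1|>\epsilon\sqrt n)\big]\le C\int\E\big[K(u)^2U^2\,I(|K(u)U|>\epsilon\sqrt N)\big]\,du .
\]
This tends to zero by dominated convergence, because $\E U^2\int K^2<\infty$ and $N\to\infty$. The same bound holds for $Z_2$, with $U'$ in place of $U$.

Hence $\sqrt N(\PP_nm_0-\E m_0)=\sqrt n\,\PP_nZ$ converges in distribution to $\mathcal N(0,V)$. Together with \eqref{eq:linear}, \eqref{eq:bias} and $\sqrt Nh^3\to0$, this proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:mr}}

Inequality \eqref{eq:main} and the bounds on $m_0$ use only Assumptions~\ref{as:id}--\ref{as:reg}. All nuisance errors are bounded, and each product in $\delta_2$ involves two different nuisance functions, so $\delta_2=o_p(1)$. Dividing \eqref{eq:main} by $N$ gives $\PP_\ell D=o_p(1)$. Also $\PP_\ell m_0=O(h^2)+O_p(N^{-1/2})$. Hence each $\hat\psi_\ell$ is consistent.\qed

\subsection{Proof of Proposition~\ref{prop:var}}

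We have $h^{d/2}m(O;\hat\alpha,\hat\lambda,\hat\gamma,\hat\psi_\ell)=Z+e$, where $e=h^{d/2}(D+\psi_0-\hat\psi_\ell+\E m_0)$. Since $h^d\E D^2\le C\delta_1^2$ and $\hat\psi_\ell$ is consistent, $\PP_\ell e^2=o_p(1)$. By the triangle inequality in $L^2(\PP_\ell)$, it remains to show that $\PP_\ell Z^2\to V$ in probability.

Split $Z^2$ according to whether $|Z|>\epsilon\sqrt n$. The upper part has mean $o(1)$ by \eqref{eq:lind}. The fold average of the lower part has mean $V+o(1)$ and variance at most $\epsilon^2(n/n_\ell)\E Z^2\le C\epsilon^2$. Thus $\limsup_n\E|\PP_\ell Z^2-V|\le C\epsilon$ for every $\epsilon>0$.\qed

\end{document}
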